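\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Rc}{\mathcal{R}_c}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rvec}{\operatorname{rvec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\stopp}{\hfill$\nabla$}
\newcommand{\done}{\hfill$\blacksquare$}
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{Proof of #1:}}\ }

\begin{document}
\title{Average and Worst-case Robust Linear Estimation:\\
A Short Proof by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short, self-contained proof is given of the result of Corr\^ea and
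L\'opez-Flores that three minimax estimation problems and their three ``average
cost/worst-case constraint'' counterparts reduce exactly to semi-definite programs (SDPs).
The setting is theirs: discrete time, stable rational data and positive uncertainty radii, with
robust $\mathcal H_\infty$ performance measured by their upper bound. Estimators are of full
order in the two minimax $\mathcal H_\infty$ problems and range over a finite-dimensional
linear class in the other four. The worst-case constraints are strictly feasible. The main
simplification is that the $\mathcal H_\infty$ estimator is written down directly: it solves
one fixed least-squares problem per sample, and its error bound is Pythagoras' theorem. The
S-procedure, the bounded-real lemma and the elimination lemma are not assumed. The tools are a
separating hyperplane in dimension at most four, completion of squares and Schur complements.
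\end{abstract}

\section*{Notation}
\begin{itemize}\itemsep0pt
\item $\Rc^{p\times m}$, or $\Rc$ -- real-rational, causal, stable frequency-responses,
identified with their impulse responses. A matrix is \emph{stable} if its spectral radius is
less than one.
\item $|\cdot|$ -- Euclidean or Frobenius norm; $\|\cdot\|_2$ -- $\ell_2$ (equivalently,
$\mathcal H_2$) norm; $\|\cdot\|_\infty$ -- $\mathcal H_\infty$ norm.
\item $Q(\zeta)=\zeta\T Q\zeta$ for a symmetric matrix $Q$ and a vector $\zeta$;
$Q[\zeta]=\sum_{k\ge0}Q(\zeta_k)$ for a sequence $\zeta\in\ell_2$.
\item Inequalities between symmetric matrices refer to definiteness. Those between vectors are
entrywise.
\item $\rvec X$ -- the rows of $X$ stacked in one column, so that
$\rvec(GX\phi)=(G\otimes\phi\T)\rvec X$.
\end{itemize}

\section{Introduction}

A minimax estimator guards against the least favourable model and may perform poorly on most of
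the others. Corr\^ea and L\'opez-Flores \cite{CL}, continuing \cite{C,CT}, proposed to minimize
an average error while keeping the worst-case error below a prescribed level. They treated
$\mathcal H_2$ estimation over an $\mathcal H_2$-ball of channels, nominal $\mathcal H_\infty$
estimation and robust $\mathcal H_\infty$ estimation. Their main result is that the average
costs have closed forms and that all six design problems, three minimax and three average
cost/worst-case constraint (a/w), reduce to SDPs. It is spread over Propositions 3.2, 3.3, 4.2,
4.8, 4.11 and 5.2--5.4 of \cite{CL}, and is stated as one theorem, with its hypotheses, in
Section 2.

The proof in \cite{CL} rests on four outside results: Yakubovich's duality theorem
(S-procedure) \cite{Y}, a linear-quadratic lemma from \cite{CT}, the bounded-real lemma and the
elimination lemma \cite{GA}. Its longest part eliminates the estimator from a block matrix
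inequality containing both a Lyapunov matrix and its inverse. This is done once for the nominal
problem and again for the robust one.

The literature already allows some shortening. There are brief proofs of the bounded-real lemma
\cite{R,YG}. A change of variables \cite{SGC} linearizes the design problem, although it leads
to a larger SDP that still contains the estimator parameters. Robust estimation is known to be
jointly convex in the estimator and the multipliers \cite{SP,SK}. The most economical treatment
of this that I know, by Holicki and Scherer \cite{HS}, covers more general uncertainty and
avoids factorization and dualization, but it still obtains the estimator from an elimination
lemma.

Here that step is replaced by a direct construction. Given a feasible point of the SDP, the
estimator chooses at each sample the state and input that explain the current measurement at
least cost, and propagates them through the plant. The error of this choice lies in the kernel
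of the measurement map, which is exactly where the SDP gives a bound. Pythagoras' theorem then
yields performance and stability in one line, (A.3) below. The converse follows by restricting
and minimizing a quadratic form. The nominal and robust problems are handled together, and the
line search over a multiplier required in \cite{CL} disappears. Two smaller simplifications
complete the proof: one time-domain proposition evaluates all three worst-case criteria, and a
symmetry argument evaluates the averages.

The underlying ideas have earlier sources. The Pythagorean argument is the hypercircle argument
of optimal recovery \cite{GW}; see \cite{MM,FL} for static problems with two quadratic
constraints. Recursive least-squares interpretations of set-membership and $\mathcal H_\infty$
filters, based on Riccati equations, are given in \cite{BR,HSK}. Proposition 4.1 is not new in
substance: its proof joins the delay argument of \cite{Y,MT} to the value-function argument of
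Willems \cite{W}. The moments of a Euclidean ball used in Section 3 are classical. What is
contributed is the use of the hypercircle argument one sample at a time, with weights read off
an arbitrary feasible point of the SDP, and the resulting proof of the whole theorem.

Section 2 states the problems and the theorem. Sections 3, 4 and 5 treat the averages, the
minimax problems and the a/w problems. Section 6 checks that the matrix inequalities of
\cite{CL} are recovered. Proofs not given in the text are in the Appendix.

\section{Background and Problem Formulation}

A signal passes through a channel with nominal response $H_0\in\Rc^{m_v\times m_y}$ and is
observed in additive noise. An estimator $G\in\Rc^{m_e\times m_v}$ is to reproduce the output of
a reference filter $H_I\in\Rc^{m_e\times m_y}$ driven by the same signal. Throughout, the square
weights $W,W_y,W_v,W_H$ and their inverses belong to $\Rc$, and the radii
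$\gamma,\gamma_y,\gamma_v,\gamma_H$ are positive. Optimal values are infima.

\subsection{$\mathcal H_2$ Estimation}

Let the signal and noise have spectral densities $\phi_y\phi_y^*$ and $\phi_v\phi_v^*$, with
$\phi_y,\phi_v\in\Rc$. The mean-squared error for a channel $H$ and its worst-case value are
\begin{align*}
\J(G;H)&=\|(H_I-GH)\phi_y\|_2^2+\|G\phi_v\|_2^2,\\
\J^1(G)&=\sup\{\J(G;H_0+XW^{-1}):X\in\Rc^{m_v\times m_y},\ \|X\|_2\le\gamma\}.
\end{align*}
With $u=\rvec X$ and $\phi_1=W^{-1}\phi_y$,
\begin{equation}\label{mse}
\J(G;H_0+XW^{-1})=\|f_G+K_Gu\|_2^2,\quad
f_G=\begin{bmatrix}\rvec((H_I-GH_0)\phi_y)\\ \rvec(G\phi_v)\end{bmatrix},\quad
K_G=\begin{bmatrix}-G\otimes\phi_1\T\\0\end{bmatrix}.
\end{equation}
A \emph{linear class} is obtained by fixing $B_G$ and a stable $A_G$ and letting
$\beta=[C_G\ \ D_G]$ vary in
\[
G_\beta=\beta\Phi,\qquad
\Phi(e^{j\omega})=\begin{bmatrix}(e^{j\omega}I-A_G)^{-1}B_G\\ I\end{bmatrix}.
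\]
\underline{\emph{Prob.\ 1}}: minimize $\J^1$ over a given linear class.

\subsection{Nominal and Robust $\mathcal H_\infty$ Estimation}

For normalized signals $u=(y,v,w)$ in $\Rc$, define the target $z$, the measurement $\mu$ and an
auxiliary signal $p$ by
\[
z=H_IW_y^{-1}y,\qquad \mu=H_0W_y^{-1}y+W_v^{-1}v+w,\qquad p=\gamma_H(W_yW_H)^{-1}y.
\]
The robust criterion of \cite{CL} is
\[
\J^3(G)=\sup\{\|z-G\mu\|_2^2:\ \|y\|_2\le\gamma_y,\ \|v\|_2\le\gamma_v,\ \|w\|_2\le\|p\|_2\}.
\]
It is an upper bound on the worst-case error over the channels with
$\|(H-H_0)W_H\|_\infty\le\gamma_H$. The nominal criterion $\J^2$ is obtained by deleting $w$,
$p$ and the third constraint. \emph{All formulas below apply to $\J^2$ after the same deletion.}

Fix any realization of $u\mapsto(z,\mu,p)$ with a stable state matrix $A$, of order $n$. With
$\zeta=(x,u)$, $E=[I\ \ 0]$ and $F=[A\ \ B]$, write it as
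\begin{equation}\label{plant}
x=E\zeta,\qquad x^+=F\zeta,\qquad z=L\zeta,\qquad \mu=M\zeta,
\end{equation}
with $p$ also a linear function of $\zeta$. The matrix $M$ has full row rank, because the
feedthrough of $W_v^{-1}$ is invertible.

\smallskip\noindent
\underline{\emph{Prob.\ $i$}} $(i=2,3)$: minimize $\J^i$ over the stable estimators of order at
most $n_G$, where $n_G\ge n$.

\smallskip\noindent
In \cite{CL}, (\ref{plant}) is a particular block-diagonal realization and $n_G=n$.

\subsection{Average Cost/Worst-Case Constraint Problems}

Restrict $X$ to impulse responses supported on $\{0,\dots,N\}$ and average (\ref{mse}) uniformly
over $\|X\|_2\le\gamma$. The limit as $N\to\infty$ is $\eta^1(G)$. Likewise, $\eta^2(G)$ is the
limit of the averages of the nominal error $\|z-G\mu\|_2^2$ over the product of the balls for
$y$ and $v$. The cost $\eta^3$ is defined in \cite{CL} as $\eta^1$ for the data
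\begin{equation}\label{data}
\phi_y=\frac{\gamma_y}{\sqrt{m_y}}W_y^{-1},\qquad
\phi_v=\frac{\gamma_v}{\sqrt{m_v}}W_v^{-1},\qquad \gamma=\gamma_H,\qquad W=\phi_y/\varphi,
\end{equation}
where $\varphi$ is a scalar spectral factor of the positive function $|W_H^{-1}\phi_y|^2$.

\smallskip\noindent
\underline{\emph{Prob.\ $3+i$}} $(i=1,2,3)$: minimize $\eta^i(G_\beta)$ over a linear class,
subject to $\J^i(G_\beta)\le\tau$.

\smallskip\noindent
It is assumed that
\begin{equation}\label{strict}
\J^i(G_{\beta_0})<\tau\quad\text{for some }\beta_0.
\end{equation}
The same condition is used in the proof of \cite[Proposition A.1]{CL}. There $\tau$ is
$1+\alpha$ times the minimax value, $\alpha>0$, and the class is built around a nearly minimax
estimator. This gives (\ref{strict}) unless the minimax value is zero, in which case the a/w
SDPs of \cite{CL} are infeasible.

\begin{theorem}[Corr\^ea and L\'opez-Flores]
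Under the assumptions of this section:

\noindent\textbf{(a)} The limits defining $\eta^1,\eta^2,\eta^3$ exist and are given by
(\ref{eta1})--(\ref{eta3}).

\noindent\textbf{(b)} Each of Prob.\ 1--6 has the same optimal value as an SDP, namely
(\ref{sdp1}) for Prob.\ 1, (\ref{sdp2}) for Prob.\ 2 and 3, and (\ref{sdp3}) for Prob.\ 4--6.
Every feasible point of the SDP yields an admissible estimator whose cost is at most the
objective value at that point.\stopp
\end{theorem}

Part (a) is established in Section 3. Part (b) consists of Propositions 4.2, 4.3 and 5.1.

\section{Average Performance Criteria}

\begin{proposition}
Let $f\in\Rc^{l}$ and $K\in\Rc^{l\times m}$. Let $u$ be uniformly distributed on the ball
$\|u\|_2\le\gamma$ of $\mathbb R^m$-valued sequences supported on $\{0,\dots,N\}$. Then
\[
\mathbb E\|f+Ku\|_2^2=\|f\|_2^2+\frac{\gamma^2(N+1)}{m(N+1)+2}\,\|K\|_2^2 .
\]
\stopp
\end{proposition}

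The coefficient tends to $\gamma^2/m$. Applying the proposition to (\ref{mse}) gives
(\ref{eta1}). Applying it first to $v$ and then to $y$ gives (\ref{eta2}). Substituting
(\ref{data}), for which $\phi_1=\varphi I_{m_y}$, in (\ref{eta1}) gives (\ref{eta3}):
\begin{align}
\eta^1(G)&=\J(G;H_0)+\frac{\gamma^2}{m_vm_y}\|G\otimes\phi_1\T\|_2^2,\label{eta1}\\
\eta^2(G)&=\frac{\gamma_y^2}{m_y}\|(H_I-GH_0)W_y^{-1}\|_2^2
+\frac{\gamma_v^2}{m_v}\|GW_v^{-1}\|_2^2,\label{eta2}\\
\eta^3(G)&=\eta^2(G)+\frac{\gamma_H^2}{m_v}\|G\varphi\|_2^2.\label{eta3}
\end{align}

\section{Minimax Estimators}

\subsection{Worst-Case Error of a Given Estimator}

Consider any system $x_{k+1}=Ax_k+Bu_k$ with $A$ stable, and put $E=[I\ \ 0]$, $F=[A\ \ B]$. Let
$\Tr(\xi)\subset\ell_2$ be the set of its trajectories $\zeta_k=(x_k,u_k)$ with $x_0=\xi$ and
$u\in\ell_2$. For symmetric $P$, write $\partial P=F\T PF-E\T PE$.

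\begin{proposition}
Let $Q_1,\dots,Q_r$ be symmetric, $Q_\sigma=\sum_i\sigma_iQ_i$ and $c\in\mathbb R^r$. Suppose
that

\emph{(i)} some $\zeta\in\Tr(\xi)$ satisfies $Q_i[\zeta]<c_i$ for all $i$;

\emph{(ii)} for some vector $\nu>0$, $Q_\nu[\zeta]\ge\|u\|_2^2$ for all $\zeta\in\Tr(0)$.

\noindent For a matrix $R$, let $J$ be the supremum of $\|R\zeta\|_2^2$ over the
$\zeta\in\Tr(\xi)$ with $u\in\Rc$ and $Q_i[\zeta]\le c_i$ for all $i$. Then
\begin{equation}\label{dual}
J=\inf\{\sigma\T c+P(\xi):\ \sigma>0,\ P=P\T,\ \partial P+R\T R<Q_\sigma\}.
\end{equation}
\stopp
\end{proposition}

If only $R$ depends on $\beta$, and does so affinely, a Schur complement turns the last
constraint into a linear matrix inequality (LMI) in $(\beta,\sigma,P)$:
\begin{equation}\label{lmi}
\begin{bmatrix}Q_\sigma-\partial P&R(\beta)\T\\R(\beta)&I\end{bmatrix}>0.
\end{equation}

\subsection{Minimax $\mathcal H_2$ Estimators}

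For $G=G_\beta$, the function $[K_G\ \ f_G]$ in (\ref{mse}) is affine in $\beta$. Stacking its
coefficients gives $[K_G\ \ f_G]=\Lambda(\beta)\Psi$, where $\Psi\in\Rc$ is fixed and the
constant matrix $\Lambda(\beta)$ is affine in $\beta$. Take any such factorization and a stable
realization $(A_a,[B_a\ b_a],C_a,[D_a\ d_a])$ of $\Psi$, and set
\[
A=\begin{bmatrix}A_a&b_a\\0&0\end{bmatrix},\quad B=\begin{bmatrix}B_a\\0\end{bmatrix},\quad
\xi=\begin{bmatrix}0\\1\end{bmatrix},\quad R(\beta)=\Lambda(\beta)[C_a\ \ d_a\ \ D_a].
\]
The last state is a unit impulse, so $R(\beta)\zeta=f_G+K_Gu$ on $\Tr(\xi)$. Take $r=1$,
$Q_1(\zeta)=|u|^2$ and $c=\gamma^2$. Then (i) holds with $u=0$ and (ii) with $\nu=1$, so
(\ref{dual}) equals $\J^1(G_\beta)$. Minimizing over $\beta$ proves the following.

\begin{proposition}
With these data, Prob.\ 1 has the same optimal value as
\begin{equation}\label{sdp1}
\inf_{\beta,\ \sigma>0,\ P=P\T}\ \sigma\gamma^2+P(\xi)\quad\text{subject to (\ref{lmi})}.
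\end{equation}
At every feasible point, $\J^1(G_\beta)\le\sigma\gamma^2+P(\xi)$.\stopp
\end{proposition}

\subsection{Minimax $\mathcal H_\infty$ Estimators}

Return to the plant (\ref{plant}) and put
\[
Q_\sigma(\zeta)=\sigma_y|y|^2+\sigma_v|v|^2+\sigma_w(|w|^2-|p|^2),\qquad
c=(\gamma_y^2,\gamma_v^2,0).
\]
Connect it to an estimator $g^+=A_Gg+B_G\mu$, $\hat z=C_Gg+D_G\mu$, with $A_G$ stable. The
cascade is stable, with state $(x,g)$ and initial state $\xi=0$. Condition (i) holds with
$v=w=0$ and $y$ a small nonzero impulse, since then $p\ne0$. Condition (ii) holds with
$\nu=(1+\gamma_H^2\|(W_yW_H)^{-1}\|_\infty^2,\,1,\,1)$. Hence, for $i=2,3$,
\begin{equation}\label{value}
\J^i(G)=\inf\{\sigma\T c:\ \sigma>0\text{ and some }P=P\T\text{ satisfy (\ref{diss})}\},
\end{equation}
where, with $\mu=M\zeta$,
\begin{equation}\label{diss}
P(F\zeta,g^+)+|L\zeta-\hat z|^2<P(E\zeta,g)+Q_\sigma(\zeta)\qquad\text{for all }(\zeta,g)\ne0.
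\end{equation}

Now consider the following SDP in $\sigma>0$ and symmetric $n\times n$ matrices $S,Y$. It
involves only the plant:
\begin{equation}\label{sdp2}
\inf\ \sigma\T c\quad\text{subject to}\quad S\ge Y>0,\qquad \partial Y<Q_\sigma,\qquad
\partial S+L\T L<Q_\sigma\ \text{ on }\ker M.
\end{equation}

\begin{proposition}
\textbf{(a)} If a stable estimator of any order satisfies (\ref{diss}) with $\sigma>0$, then
$\sigma$ and
\[
S(x)=P(x,0),\qquad Y(x)=\min_gP(x,g)
\]
are feasible for (\ref{sdp2}).

\noindent\textbf{(b)} Let $(\sigma,S,Y)$ be feasible for (\ref{sdp2}). Put $T=(S-Y)^{1/2}$ and
\[
h(\zeta,g)=|TE\zeta-g|^2+(Q_\sigma-\partial Y)(\zeta).
\]
Then
\begin{equation}\label{filter}
\hat\zeta=\operatorname*{arg\,min}_{\zeta':\,M\zeta'=\mu}h(\zeta',g),\qquad
g^+=TF\hat\zeta,\qquad \hat z=L\hat\zeta
\end{equation}
defines a stable, linear, time-invariant estimator $G$ of order at most $n$. It satisfies
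(\ref{diss}) with $P(x,g)=Y(x)+|Tx-g|^2$, and so $\J^i(G)\le\sigma\T c$.

\noindent\textbf{(c)} For $i=2,3$ and every $n_G\ge n$, Prob.\ $i$ has the same optimal value as
(\ref{sdp2}).\stopp
\end{proposition}

\begin{remark}
With $\Theta=Q_\sigma+E\T SE-F\T YF>0$ and $\Xi=\Theta^{-1}M\T(M\Theta^{-1}M\T)^{-1}$, the
minimizer in (\ref{filter}) is $\hat\zeta=(I-\Xi M)\Theta^{-1}E\T Tg+\Xi\mu$. No second LMI has
to be solved to find the estimator. Since (\ref{sdp2}) is affine in $\sigma_w$, the line search
of \cite[Remark 4.5]{CL} is not needed either.\stopp
\end{remark}

\section{Robust Estimation Based on Average Criteria}

Since $|G\otimes\phi_1\T|=|G|\,|\phi_1|$ at each frequency, (\ref{eta1}) is the nominal
mean-squared error for the noise density
$\Gamma=\phi_v\phi_v^*+\gamma^2|\phi_1|^2I/(m_vm_y)$. Thus
\begin{equation}\label{gram}
\eta^i(G_\beta)=\tr\big([I\ \ \beta]\,\Omega\,[I\ \ \beta]\T\big),
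\end{equation}
where $\Omega$ is the real positive semidefinite matrix
\[
\Omega=\frac1{2\pi}\int_0^{2\pi}\left\{
\begin{bmatrix}H_I\\-\Phi H_0\end{bmatrix}\phi_y\phi_y^*
\begin{bmatrix}H_I\\-\Phi H_0\end{bmatrix}^*
+\begin{bmatrix}0\\\Phi\end{bmatrix}\Gamma\begin{bmatrix}0\\\Phi\end{bmatrix}^*\right\}d\omega .
\]
For $i=3$ the data are those of (\ref{data}). For $i=2$ they are the same, with the second term
of $\Gamma$ omitted.

On a linear class, each $\J^i(G_\beta)$ has the form (\ref{dual}) with only $R$ depending on
$\beta$, affinely. For $i=1$ this was shown in Subsection 4.2. For $i=2,3$ it holds for the
cascade of Subsection 4.3, because $A_G$ and $B_G$ are fixed. Any other stable realization with
this property may be used instead.

\begin{proposition}
Let $i\in\{1,2,3\}$ and assume (\ref{strict}). Then Prob.\ $3+i$ has the same optimal value as
the following SDP in $\beta$, $\sigma>0$ and symmetric $P,Z$:
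\begin{equation}\label{sdp3}
\inf\ \tr Z\quad\text{subject to (\ref{lmi})},\quad \sigma\T c+P(\xi)\le\tau,\quad
\begin{bmatrix}Z&[I\ \ \beta]\Omega^{1/2}\\ \Omega^{1/2}[I\ \ \beta]\T&I\end{bmatrix}\ge0.
\end{equation}
At every feasible point, $\J^i(G_\beta)\le\tau$ and $\eta^i(G_\beta)\le\tr Z$.\stopp
\end{proposition}

\section{Comparing the Semi-definite Programs}

This section is not needed for the Theorem. It shows that the specific inequalities of
\cite{CL} follow as well.

For the realizations chosen in \cite{CL}, (\ref{sdp1}) and (\ref{sdp3}) are the programs of its
Propositions 4.2 and 5.2--5.4, up to signs and the ordering of blocks. The one exception is that
its Proposition 5.2 bounds the two terms of (\ref{eta1}) by separate traces, the second of which
is to be read with the weight $\gamma^2/(m_vm_y)$. The proof of Proposition 5.1 applies
unchanged to that form.

In the realization (\ref{plant}) used in \cite{CL}, $x^+=Ax+B_1u_1$ and $p=C_px+D_pu_1$, where
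$u_1=(y,v)$. Write $Y^{-1}$ for the variable called $\mathbf R$ there, and let
$\Sigma=\diag(\sigma_yI,\sigma_vI)$. The first constraint of \cite[Proposition 4.11]{CL} is
\begin{equation}\label{theirs}
\begin{bmatrix}Y^{-1}&B_1&0\\B_1\T&\Sigma&D_p\T\\0&D_p&\sigma_w^{-1}I\end{bmatrix}
-\begin{bmatrix}A\\0\\C_p\end{bmatrix}Y^{-1}\begin{bmatrix}A\\0\\C_p\end{bmatrix}\T>0.
\end{equation}
In \cite[Proposition 4.8]{CL} the last block row and column are absent. The second constraint is
the last inequality of (\ref{sdp2}), with $\ker M$ parametrized by solving $\mu=0$ for $w$ (for
$v$ in the nominal case). The third is $S\ge Y$ in Schur-complement form. It is strict in the
robust case, which does not affect the value, since $S$ may be replaced by $S+\varepsilon I$
for small $\varepsilon>0$. The next statement therefore completes both parts of those two
propositions.

\begin{proposition}
\textbf{(a)} For this realization, $Y>0$ and $\sigma>0$, (\ref{theirs}) is equivalent to
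$\partial Y<Q_\sigma$.

\noindent\textbf{(b)} Let $(\sigma,S,Y)$ be feasible for (\ref{sdp2}), $X_G>0$ and $V$
orthogonal. Then
\[
P^{\mathrm o}=\begin{bmatrix}S&TVX_G^{1/2}\\X_G^{1/2}V\T T&X_G\end{bmatrix}
\]
is positive definite, and some $(A_G,B_G,C_G,D_G)$ satisfies (\ref{diss}) with $P=P^{\mathrm o}$.
Every such estimator is stable and has $\J^i(G)\le\sigma\T c$.\stopp
\end{proposition}

\section{Concluding Remarks}

The six reductions of \cite{CL} have been derived from the second moments of a ball, one duality
argument and one least-squares projection. The estimator (\ref{filter}) is available at every
feasible point of (\ref{sdp2}), including those where $S-Y$ is singular, and no realization
needs to be minimal. The point-wise comparisons of estimators in \cite[Section 6]{CL} are
independent of these reductions and have not been revisited.

\section*{Appendix}
\setcounter{equation}{0}
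\renewcommand{\theequation}{A.\arabic{equation}}

\pf{Proposition 3.1}
The ball has dimension $d=m(N+1)$. Since $\Pr(\|u\|_2\le s)=(s/\gamma)^d$ for
$0\le s\le\gamma$, it follows that $\mathbb E\|u\|_2^2=\gamma^2d/(d+2)$. The distribution is
invariant under sign changes and permutations of the $d$ coordinates. These therefore have mean
zero, are uncorrelated and have variance $\gamma^2/(d+2)$. Under $K$, the coordinate vectors are
mapped to the columns of $K$ delayed by $0,\dots,N$ steps, whose squared norms add up to
$(N+1)\|K\|_2^2$. Expanding $\|f+Ku\|_2^2$ gives the formula.\done

\pf{Proposition 4.1}
On $\Tr(\xi)$ the sum $\partial P[\zeta]$ telescopes to $-P(\xi)$. So every $(\sigma,P)$ in
(\ref{dual}) gives $\|R\zeta\|_2^2\le Q_\sigma[\zeta]+P(\xi)$, and hence
$J\le\sigma\T c+P(\xi)$. For the converse, assume $J<\infty$. Finitely supported inputs belong
to $\Rc$ and are dense in $\ell_2$, so (i) shows that $J\ge0$.

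\emph{The multipliers.} Let $q(\zeta)=(\|R\zeta\|_2^2,Q_1[\zeta],\dots,Q_r[\zeta])$ and let
$\mathcal C\subset\mathbb R^{1+r}$ be the closure of $q(\Tr(\xi))$. Given $a,b\in\Tr(\xi)$, let
$d^N\in\Tr(0)$ be $(a-b)/2$ delayed by $N$ steps. Cross terms between a fixed $\ell_2$ sequence
and $d^N$ tend to zero, so
\[
q\Big(\frac{a+b}2+d^N\Big)\ \longrightarrow\
q\Big(\frac{a+b}2\Big)+q\Big(\frac{a-b}2\Big)=\frac{q(a)+q(b)}2 .
\]
Thus $\mathcal C$ is closed and midpoint convex, hence convex. By density and the definition of
$J$, it does not meet the open convex set $\mathcal O=\{(t_0,t):t_0>J,\ t<c\}$. Some nonzero
functional $\lambda_0t_0-\lambda\T t$ is therefore bounded above on $\mathcal C$ by its infimum
on $\mathcal O$. Finiteness of that infimum forces $\lambda_0\ge0$ and $\lambda\ge0$, and its
value is $\lambda_0J-\lambda\T c$. Condition (i) excludes $\lambda_0=0$. Normalizing to
$\lambda_0=1$ gives
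\begin{equation}\label{sep}
(Q_\lambda-R\T R)[\zeta]\ge\lambda\T c-J\qquad\text{for all }\zeta\in\Tr(\xi).
\end{equation}
Apply this to $a+s\zeta$, with $a\in\Tr(\xi)$ and $\zeta\in\Tr(0)$, and let $s\to\infty$. It
follows that $(Q_\lambda-R\T R)[\zeta]\ge0$ on $\Tr(0)$.

\emph{The matrix $P$.} By (ii) and stability, $\nu$ can be scaled so that
$(Q_\nu-I)[\zeta]\ge\|\zeta\|_2^2$ on $\Tr(0)$. Then $(Q_\nu-I)[\,\cdot\,]$ has a finite lower
bound $\kappa$ on the translate $\Tr(\xi)$. For $\varepsilon>0$, put
$\sigma=\lambda+\varepsilon\nu>0$ and
\[
U=Q_\sigma-R\T R-\varepsilon I=(Q_\lambda-R\T R)+\varepsilon(Q_\nu-I).
\]
On the closed subspace $\Tr(0)$, $U[\zeta]\ge\varepsilon\|\zeta\|_2^2$, so $U$ defines an
equivalent inner product there. Write $\Tr(x)=\zeta^x+\Tr(0)$, where $\zeta^x$ is the free
response from $x$. By the Riesz representation theorem there is $s^x\in\Tr(0)$, linear in $x$,
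such that
\[
U[\zeta^x+\zeta]=U[\zeta^x]-U[s^x]+U[\zeta+s^x]\qquad\text{for all }\zeta\in\Tr(0).
\]
Hence
\begin{equation}\label{storage}
P(x)=-\min_{\zeta\in\Tr(x)}U[\zeta]
\end{equation}
is a quadratic form in $x$. Any vector $\zeta_0$, followed by the minimizing trajectory from
$F\zeta_0$, is a trajectory from $E\zeta_0$. So $-P(E\zeta_0)\le U(\zeta_0)-P(F\zeta_0)$, that
is, $\partial P+R\T R\le Q_\sigma-\varepsilon I$. Thus $(\sigma,P)$ is feasible in (\ref{dual}).
Finally, (\ref{sep}) and (\ref{storage}) give $-P(\xi)\ge\lambda\T c-J+\varepsilon\kappa$, so
\[
\sigma\T c+P(\xi)\le J+\varepsilon(\nu\T c-\kappa).
\]
Let $\varepsilon\to0$.\done

\pf{Proposition 4.3}
\textbf{(a)} When $u=0$, $Q_\sigma(\zeta)\le0$. By (\ref{diss}), $P$ then strictly decreases at
every nonzero state along the free motion of the cascade. That motion tends to zero, so $P>0$.
Hence $S$ and $Y$ are quadratic forms with $S\ge Y>0$.

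Given $\zeta\ne0$, choose $g$ with $P(E\zeta,g)=Y(E\zeta)$. Then (\ref{diss}) gives
\[
Y(F\zeta)\le P(F\zeta,g^+)<Y(E\zeta)+Q_\sigma(\zeta).
\]
If also $M\zeta=0$, choose $g=0$ instead. Then $g^+=0$ and $\hat z=0$, and (\ref{diss}) reads
\[
S(F\zeta)+|L\zeta|^2<S(E\zeta)+Q_\sigma(\zeta).
\]

\noindent\textbf{(b)} Since $Q_\sigma-\partial Y>0$, the form $h$ is positive definite in
$(\zeta,g)$. As $M$ is onto, $\hat\zeta$ exists, is unique and is linear in $(g,\mu)$. Since
$S=Y+T^2$, the last constraint of (\ref{sdp2}) says that
\[
|TF\delta|^2+|L\delta|^2<h(\delta,0)\qquad\text{for }0\ne\delta\in\ker M.
\]
Fix $(\zeta,g)\ne0$, let $\mu=M\zeta$ and put $\delta=\zeta-\hat\zeta\in\ker M$. By minimality,
$(\hat\zeta,g)$ is $h$-orthogonal to $\ker M\times\{0\}$, so Pythagoras' theorem gives
$h(\zeta,g)=h(\hat\zeta,g)+h(\delta,0)$. Therefore
\begin{equation}\label{key}
|TF\zeta-g^+|^2+|L\zeta-\hat z|^2=|TF\delta|^2+|L\delta|^2\le h(\delta,0)\le h(\zeta,g).
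\end{equation}
The first inequality is strict if $\delta\ne0$, and the second is strict if $\delta=0$. Adding
$Y(F\zeta)$ to both ends gives (\ref{diss}) with $P(x,g)=Y(x)+|Tx-g|^2$. Taking $\zeta=0$ in
(\ref{key}) gives $|A_Gg|<|g|$ for $g\ne0$, so $A_G$ is stable. The bound on $\J^i(G)$ now
follows from (\ref{value}).

\noindent\textbf{(c)} By (a) and (\ref{value}), the value of (\ref{sdp2}) is at most $\J^i(G)$
for every stable $G$. By (b), estimators of order at most $n$ approach that value.\done

\pf{Proposition 5.1}
By a Schur complement and (\ref{gram}), the least value of $\tr Z$ allowed by the last
constraint is $\eta^i(G_\beta)$. Let $\mathcal B$ be the set of $\beta$ for which the other
constraints can be met. Proposition 4.1 gives
\[
\{\beta:\J^i(G_\beta)<\tau\}\subset\mathcal B\subset\{\beta:\J^i(G_\beta)\le\tau\}.
\]
The function $\beta\mapsto\J^i(G_\beta)$ is convex, being a supremum of convex quadratics. If
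$\beta$ lies in the right-hand set, (\ref{strict}) therefore puts $(1-t)\beta+t\beta_0$ in the
left-hand set for $0<t\le1$. So the continuous function $\beta\mapsto\eta^i(G_\beta)$ has the
same infimum on all three sets.\done

\pf{Proposition 6.1}
\textbf{(a)} Let
\[
\Pi=\diag(Y,\sigma_wI)^{1/2}\begin{bmatrix}A&B_1\\C_p&D_p\end{bmatrix}\diag(Y,\Sigma)^{-1/2}.
\]
Taking the Schur complement of $\Sigma$ shows that (\ref{theirs}) means $\Pi\Pi\T<I$. The
inequality $\partial Y<Q_\sigma$ means $\Pi\T\Pi<I$, because $w$ enters it only through
$\sigma_w|w|^2$. Both say that $\Pi$ is a strict contraction.

\noindent\textbf{(b)} In (\ref{filter}), change the state by $g=-VX_G^{1/2}\tilde g$. The
positive definite form $Y(x)+|Tx-g|^2$ then has matrix $P^{\mathrm o}$, which proves existence.
For any estimator satisfying (\ref{diss}) with $P=P^{\mathrm o}$, taking $\zeta=0$ gives
$A_G\T X_GA_G<X_G$. So $A_G$ is stable, and (\ref{value}) gives $\J^i(G)\le\sigma\T c$.\done

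\end{document}
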